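# Variable-Length Codes with Short Feedback Bursts: Measuring the Information Density Before Decoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that over any discrete memoryless channel, the receiver can measure how much information it has received before it can decode. We construct length-$n$ input distributions whose information density has the same Gaussian limit as under i.i.d. capacity-achieving inputs, yet is determined by the channel output to within $o(\sqrt n)$.

It follows that rich feedback is unnecessary at the scale of the dispersion. For any $\eta>0$ and large $n$, every full-feedback code of length at most $n$ can be replaced by one that feeds back only its decoding time and a bounded number of other bits. The replacement preserves the distribution of the decoding time, and costs $\eta$ in error probability and $\eta\sqrt n$ nats. If the channel has a unique dispersion and all nonzero decoding times are $n-o(n)$, one burst suffices. In that case, $L$ bursts of unlimited rate collapse to one burst of $\lceil\log_2L\rceil$ bits.

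With no slack in the error probability $\epsilon$, three bursts, the first of which schedules the second, carry $NC/(1-\epsilon)-o(\sqrt N)$ nats at average length $N$ using $O(\log\log\log N)$ feedback bits. All results are asymptotic, and the convergence that we prove is slow.

## I. Introduction

Feedback leaves the capacity $C$ of a discrete memoryless channel (DMC) unchanged [1], but it changes how quickly capacity is approached. Without feedback, fluctuations of the information density produce a second-order term of order $\sqrt n$, governed by the channel dispersion [2], [3]. Polyanskiy *et al.* [4] remove this term by letting the receiver stop the transmission after any symbol. Their backoff from $NC/(1-\epsilon)$ is $O(\log N)$, where $N$ is the average length and $\epsilon$ is the error probability. For channels with finite pairwise divergences, the optimal coefficient of $\log N$ under full feedback is found in [5], [6]. At fixed length, Wagner *et al.* [7] improve the second-order term when capacity-achieving inputs have different dispersions. Their transmitter computes the information density from the fed-back outputs and switches between "timid" and "bold" inputs.

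Feedback after every symbol is costly. Vakilinia *et al.* [8] optimize a small number of decoding times. With $L$ such times and stop feedback, Yavas *et al.* [9] achieve a backoff of order $\sqrt{N\log_{(L-1)}N}$, where $\log_{(j)}$ is the $j$-fold logarithm. Chen, Yavas, and Kostina [10] introduce variable-length bursty-feedback (VLBF) codes, whose $L$ bursts have unlimited rate, and give numerical evidence that such bursts help. Their work raises a basic question: how many bursts are needed, and what must they contain?

The most economical answer would be one burst in which the receiver requests exactly as many further symbols as it needs. Predictions of this kind are studied for hybrid automatic repeat request [11]–[13]. They are easy on an erasure channel, where the receiver counts erasures. They appear impossible on the binary symmetric channel (BSC), where under equiprobable inputs the output is independent of the noise. Lechner and Pacher [14] estimate the noise from sparse parity checks, and point out that the syndrome of a good code near capacity should be uniform. Passing the task to the transmitter also looks expensive, since estimating the Hamming distance between two remote strings to within $\sqrt n$ takes $\Omega(n)$ bits in general [15].

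In this work, we show that this obstacle disappears under a suitable input distribution.

- Theorem 1 constructs, for every DMC, inputs that reveal their own information density to the receiver. The loss in information and the measurement error are both $o(\sqrt n)$.
- Theorem 2 uses these inputs to simulate any full-feedback code of bounded length with short bursts, at an arbitrarily small cost in error probability and second-order rate.
- Corollary 1 shows that, for a channel with a unique positive dispersion, one $L$-ary request attains the full-feedback limit at $L$ decoding times simultaneously.
- Theorem 3 achieves zero dispersion in the sense of [4] with three short bursts, one of them adaptively timed.

To our knowledge, none of these statements was previously known for the BSC. Table I places the last one among earlier bounds.

**Table I. Achievable backoff from $NC/(1-\epsilon)$**

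| Code | Feedback instances | Feedback bits | Backoff |
|---|---|---|---|
| [4] | after every symbol | 1 per instance | $O(\log N)$ |
| [9] | at $L$ fixed decoding times | 1 per instance | $O(\sqrt{N\log_{(L-1)}N})$ |
| Theorem 3 | 3, the second set by the first | $O(\log_{(3)}N)$ in total | $o(\sqrt N)$ |

Section II defines the codes. Sections III–V state and prove the three theorems, and Section VI discusses the BSC.

## II. Problem Statement

### A. Notation

Logarithms are natural, $[n]=\{1,\dots,n\}$, and $x^\pm=\max\{\pm x,0\}$. The standard normal distribution function is $\Phi$. For a random variable $\xi$, we write $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. The symbols $O_P$ and $o_P$ denote orders in probability.

### B. Channel Model

The DMC $P_{Y|X}\colon\mathcal X\to\mathcal Y$ has finite alphabets, no unreachable outputs, and capacity $C>0$. Let $\Pi$ be the set of capacity-achieving input distributions. They all induce the same positive output distribution $Q^*$. Define

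$$\jmath(x,y)=\log\frac{P_{Y|X}(y|x)}{Q^*(y)},$$

and let $D_x$ and $V_x$ be the mean and variance of $\jmath(x,Y)$ given $X=x$. Then $D_x\le C$, with equality on the support of every $P\in\Pi$.

Put $V(P)=\sum_xP(x)V_x$, and let $V_{\min}$ and $V_{\max}$ be its extreme values on $\Pi$. The channel has a *unique dispersion* if $V_{\min}=V_{\max}$. If $P$ induces the output distribution $Q_P$ and mutual information $I(P)$, then

$$C-I(P)=\sum_xP(x)(C-D_x)+D(Q_P\|Q^*).\tag{1}$$

For any $P_{X^n}$ with output distribution $P_{Y^n}$, the information density is

$$\imath(x^n;y^n)=\log\frac{P_{Y|X}^n(y^n|x^n)}{P_{Y^n}(y^n)}.$$

If $\bar X^n\sim P_{X^n}$ and $P_{Y^n}(y^n)>0$, then

$$\mathbb E\big[e^{\imath(\bar X^n;y^n)}\big]=1.\tag{2}$$

### C. Feedback Codes

**Definition 1** ([4]). A *variable-length feedback (VLF) code* has a message $W$ uniform on $[M]$, finite common randomness $U$, inputs $X_i=\mathsf f_i(U,W,Y^{i-1})$, a stopping time $\tau\ge0$ of the filtration generated by $(U,Y^i)$, and an estimate $\hat W=\mathsf g(U,Y^\tau)$. Its error probability is $\mathbb P[\hat W\ne W]$.

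The VLBF codes of [10] are the VLF codes in which feedback and decoding occur only at $L$ fixed times.

**Definition 2.** A *request code* is a VLF code in which the inputs depend on the outputs only through bursts $F_1,F_2,\dots$ already received. Burst $F_j$ is a function of $U$ and the outputs up to the time at which it is sent. For each $j\ge0$, the values $(U,F_1,\dots,F_j)$ determine either the time of the next burst or, if there is none, the decoding time $\tau$.

Thus both terminals know in advance when to listen and when to stop, and no final acknowledgment is needed. In a code of bounded length, a randomized receiver is a finite mixture of deterministic ones, so its randomness can be included in $U$.

## III. Measuring the Information Density

Our main result is the following. Write $\delta_n=\sqrt{\log_{(3)}n/\log_{(2)}n}$.

**Theorem 1.** Fix a DMC and $P\in\Pi$, and let $V=V(P)$. There is a constant $c$ such that, for all large $n$, there exist an input distribution $P_{X^n}$ and a kernel $P_{G|Y^n}$ whose output $G$ is standard normal, with

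$$\big\|\imath(X^n;Y^n)-nC-\sqrt{nV}\,G\big\|_2\le c\,\delta_n\sqrt n,\tag{3}$$

$$\mathbb P\big[\imath(X^n;Y^n)\le nC-s\sqrt n\big]\le c\,e^{-s^2/c},\qquad0\le s\le\log n.\tag{4}$$

The essential point is that $G$ is computed from the output alone.

The construction hashes the input repeatedly along a tree and fixes the hash value at the root. Each hash clips the receiver's self-information at a threshold. Clipping a Gaussian far out in its tail shrinks its linear part much more, in relative terms, than it adds variance. After many levels, the self-information at the root is a small but nearly undistorted multiple of the total fluctuation. It costs little rate because it is small, and it reveals the fluctuation because it is nearly undistorted.

Conditioning on a random hash is a standard device [16]. The moment recursion in Lemma 1 resembles those used for wide random neural networks [17].

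Before the proof, we recall the nonuniform Berry–Esseen bound [18, Ch. V]. If $\xi_i$ are independent and centered with total variance $s^2>0$, then for an absolute constant $c_0$,

$$\Big|\mathbb P\Big[\sum_i\xi_i\le sx\Big]-\Phi(x)\Big|\le\frac{c_0\sum_i\mathbb E|\xi_i|^3}{s^3(1+|x|)^3}.\tag{5}$$

We also use Gaussian concentration and McDiarmid's inequality [19].

### A. Repeated Clipping

For a large integer $d$, set

$$J=d^4,\qquad k=J^d,\qquad q=\frac1{\log d},$$

and define $\theta>0$ by $\Phi(\theta)^d=q$. Define $f_\ell\colon\mathbb R^{J^\ell}\to\mathbb R$ by $f_0(z)=z$ and, for $\ell\in[d]$,

$$f_\ell(z^{(1)},\dots,z^{(J)})=\min\Big\{\frac1{\sqrt J}\sum_{j=1}^Jf_{\ell-1}(z^{(j)}),\ b_\ell\Big\},\qquad b_\ell=\sqrt J\mu_{\ell-1}+\theta\sigma_{\ell-1}.\tag{6}$$

Here $\mu_\ell$ and $\sigma_\ell^2$ are the mean and variance of $f_\ell$ at a standard Gaussian vector. Finally, put

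$$b_{d+1}=\mu_d+\sqrt q,\qquad f=\min\{f_d,b_{d+1}\}.$$

By induction,

$$|f_\ell(z)-f_\ell(z')|\le J^{-\ell/2}\sum_i|z_i-z_i'|,\tag{7}$$

and $f$ satisfies the same bound as $f_d$. In particular, all these functions are 1-Lipschitz in the Euclidean norm. For $z\in\mathbb R^k$, write $\bar z=k^{-1/2}\sum_iz_i$.

**Lemma 1.** Let $Z$ be standard Gaussian in $\mathbb R^k$, and let $\rho=\sqrt{\log\log d/\log d}$. As $d\to\infty$,

$$\Big\|\frac{f(Z)-\mu_d}{q}-\bar Z\Big\|_2=O(\rho),\qquad\|b_{d+1}-f(Z)\|_2=O(\rho).$$

*Proof.* Let $Z_0$ be standard normal, and put $\varphi=\Phi(\theta)$, $p=1-\varphi$, and $\psi=\operatorname{Var}(\min\{Z_0,\theta\})$. The overshoot $R=(Z_0-\theta)^+$ satisfies $\mathbb E[Z_0R]=p$. It also satisfies $\mathbb E R^2\le2p/\theta^2$, because $\mathbb P[R>x]\le pe^{-\theta x}$. Since $\varphi\ge1/2$,

$$\psi=1-2p+\operatorname{Var}R\le\varphi^2(1+8p/\theta^2).$$

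We have $pd\le\log(1/q)=\log\log d$, so $\theta^2\ge\log d$ for large $d$. Therefore

$$\psi^d\le q^2e^{8\rho^2}.\tag{8}$$

Evaluate $f_\ell$ at a standard Gaussian vector, and let $\xi_\ell$ be the standardized version of the sum in (6). Then

$$f_\ell=\sqrt J\mu_{\ell-1}+\sigma_{\ell-1}\min\{\xi_\ell,\theta\}.\tag{9}$$

In particular, $\sigma_\ell\le1$.

Let $g_\ell\in[0,1]$ be the right derivative of $f_\ell$ in the direction $J^{-\ell/2}(1,\dots,1)$, and let $a_\ell=\mathbb E g_\ell$. By Gaussian integration by parts, $a_\ell$ is the covariance of $f_\ell$ with the normalized sum of its arguments. Hence $a_\ell\le\sigma_\ell$.

Differentiating (6) shows that $g_\ell$ is $1\{\xi_\ell<\theta\}$ times the average of $J$ independent copies of $g_{\ell-1}$. That average has variance at most $1/J$, so

$$\big|a_\ell-a_{\ell-1}\mathbb P[\xi_\ell<\theta]\big|\le J^{-1/2}.\tag{10}$$

Suppose that $a_{\ell-1}\ge q/2$, so that $\sigma_{\ell-1}\ge q/2$. Gaussian concentration bounds $\mathbb E|f_{\ell-1}-\mu_{\ell-1}|^3$ by an absolute constant. By (5), the distribution function of $\xi_\ell$ differs from $\Phi(x)$ by $O(\beta(1+|x|)^{-3})$, where $\beta=q^{-3}J^{-1/2}$. Integrating, the first two moments of $\min\{\xi_\ell,\theta\}$ are within $O(\beta)$ of their Gaussian values. Thus (9) and (10) give

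$$a_\ell=\varphi a_{\ell-1}+O(\beta),\qquad\sigma_\ell^2=\psi\sigma_{\ell-1}^2+O(\beta),$$

with absolute constants.

Now $a_0=\sigma_0=1$, $\varphi^\ell\ge q$, and $d\beta=(\log d)^3/d=o(q^2\rho^2)$. By induction, $a_\ell\ge q/2$ for all $\ell\le d$, and

$$a_d=q+O(d\beta),\qquad\sigma_d^2=\psi^d+O(d\beta).$$

Using (8),

$$\|f_d(Z)-\mu_d-q\bar Z\|_2^2=\sigma_d^2-2qa_d+q^2=O(q^2\rho^2).\tag{11}$$

For the final clipping,

$$0\le f_d-f\le|f_d-\mu_d-q\bar Z|+q(\bar Z-q^{-1/2})^+.$$

The right side has $L^2$ norm $O(q\rho)$, which together with (11) proves the first claim. The second follows from $0\le b_{d+1}-f\le\sqrt q+|f_d-\mu_d|$ and $\sigma_d=O(q)$. ∎

### B. Hashing Clips the Self-Information

**Lemma 2.** Let $T$ have distribution $p$ on a finite set. Let $H$ be an independent, uniformly random function from that set to $[R]$, and let $p_H$ be the distribution of $H(T)$ given $H$. Then

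$$E=-\log p_H(H(T))-\min\{-\log p(T),\log R\}$$

satisfies $\mathbb E e^{|E|}\le4$.

*Proof.* Let $\alpha=\max\{p(T),1/R\}$, so that $e^{E}=\alpha/p_H(H(T))$. Since

$$\mathbb E[p_H(H(T))\mid T]\le p(T)+1/R\le2\alpha,$$

we have $\mathbb E e^{-E}\le2$. Since $p_H(H(T))\ge p(T)$ and $\mathbb E[1/p_H(H(T))]\le R$, we also have $\mathbb E e^{E}\le2$. ∎

### C. Proof of Theorem 1

If $V=0$, i.i.d. inputs give $\imath=nC$ and there is nothing to prove. Assume $V>0$.

Take $d=\lfloor\sqrt{\log n}\rfloor$, so that $k=n^{o(1)}$ and $\rho=O(\delta_n)$. We may assume $n=km$ for an integer $m$. Indeed, padding with fewer than $k$ constant inputs leaves $\imath$ unchanged and alters $nC$ by $n^{o(1)}$.

*Construction:* Let $A_1,\dots,A_n$ be i.i.d. uniform on $[n]$. Let $X_i=\phi(A_i)$, where $\phi$ maps into the support of $P$ and the distribution of $X_i$ is $P+O(1/n)$. The outputs $Y_i$ are then i.i.d. with distribution $Q^*+O(1/n)$.

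Split $A^n$ into $k$ blocks of length $m$. Place them at the leaves of a complete $J$-ary tree of depth $d$, with the leaves at level 0. Above the top node, add a root $o$ at level $d+1$. Write $m_v$ for the number of symbols below node $v$, and let $h=\log n-C$. For a node $v$ at level $\ell\ge1$, set

$$r_v=m_vh+\sqrt{m_vV}\,b_\ell.$$

By (9), $|\mu_\ell|\le\sqrt J|\mu_{\ell-1}|+1$. Thus $b_\ell\ge-n^{o(1)}$, and $r_v>0$ for large $n$.

Label each leaf $v$ with its block $S_v$ of $A^n$. Label every other node with

$$S_v=H_v\big((S_{v'})_{v'\text{ child of }v}\big),$$

where the $H_v$ are independent, uniformly random functions into $[\lceil e^{r_v}\rceil]$. Let $\mathbf H$ be the collection of these functions, and put $\Theta=(\mathbf H,S_o)$.

The desired input distribution is the conditional distribution of $X^n$ given a suitable value of $\Theta$. Note that $\Theta\to X^n\to Y^n$ is a Markov chain. Until the last step, all expectations include $\Theta$.

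*Propagation through the tree:* Define $I_v=-\log\mathbb P(S_v\mid Y^n,\mathbf H)$. For a leaf $v$, Bayes' rule gives

$$I_v=mh+\sqrt{mV}\,\zeta_v+O(1),\qquad\zeta_v=\frac1{\sqrt{mV}}\sum_{i\in v}\big(C-\jmath(X_i,Y_i)\big).$$

Given $(Y^n,\mathbf H)$, the labels of the children of a node are independent, because they depend on disjoint parts of $A^n$. Apply Lemma 2 conditionally on $Y^n$ and on the functions below $v$. This gives

$$I_v=\min\Big\{\sum_{v'\text{ child of }v}I_{v'},\ r_v\Big\}+E_v,\qquad\mathbb E e^{|E_v|}\le8,$$

where the extra factor of 2 accounts for rounding $e^{r_v}$.

Without the error terms, this is the recursion defining $f$, after centering and scaling. Each error changes the value at the root by at most its own magnitude, and there are fewer than $3k$ nodes. By convexity of the exponential,

$$I_o=nh+\sqrt{nV}f(\zeta)+E,\qquad\mathbb E e^{|E|/(3k)}=O(1).\tag{12}$$

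*Gaussian approximation:* Condition on $A^n$. Then $\sqrt{mV}\zeta_v$ is a sum of independent bounded terms, with variance $s_v^2=\sum_{i\in v}V_{X_i}$. The terms are centered, because $D_x=C$ on the support of $P$.

Integrating (5) shows that the conditional quantile coupling yields a standard normal $Z_v$ with $\mathbb E|\sqrt{mV}\zeta_v-s_vZ_v|=O(1)$. Couple the leaves independently. The resulting vector $Z$ is standard Gaussian and independent of $(A^n,\mathbf H)$, hence of $\Theta$.

Since $\mathbb E|s_v-\sqrt{mV}|\le\mathbb E|s_v^2-mV|/\sqrt{mV}=O(1)$, we obtain $\|\zeta_v-Z_v\|_1=O(m^{-1/2})$. Also $\|\zeta_v-Z_v\|_4=O(1)$, so Hölder's inequality gives $\|\zeta_v-Z_v\|_2=O(m^{-1/6})$. By (7),

$$\|f(\zeta)-f(Z)\|_2+\|\bar\zeta-\bar Z\|_2\le n^{-1/6+o(1)}.\tag{13}$$

The quantity $I_o$ is a function of $(\Theta,Y^n)$, and so is

$$\hat G=-\frac1q\Big(\frac{I_o-nh}{\sqrt{nV}}-\mu_d\Big).$$

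Lemma 1, (12), and (13) give

$$\|\hat G+\bar Z\|_2=O(\delta_n).\tag{14}$$

*Information density analysis:* The information density of $P_{X^n|\Theta}$ is

$$\imath=nC-\sqrt{nV}\,\bar\zeta-u,\qquad u=\log\frac{\mathbb P(Y^n\mid\Theta)}{\prod_iQ^*(Y_i)}.\tag{15}$$

Put $w=-\log\big(\lceil e^{r_o}\rceil\,\mathbb P(S_o\mid\mathbf H)\big)$. Bayes' rule and (12) give

$$u=r_o-I_o+w+O(1)=\sqrt{nV}\big(b_{d+1}-f(\zeta)\big)-E+w+O(1).\tag{16}$$

From the definitions, $\mathbb E e^{w}\le1$ and $\mathbb E e^{-u}\le1$. Hence $\|w^+\|_2$ and $\|u^-\|_2$ are bounded. Bounding $u^+$ by means of (16), Lemma 1, (12), and (13) yields

$$\|u\|_2=O(\delta_n\sqrt n).\tag{17}$$

Combining (13)–(15) and (17),

$$\|\imath-nC-\sqrt{nV}\hat G\|_2=O(\delta_n\sqrt n).\tag{18}$$

For the lower tail, (15) and (16) give

$$nC-\imath\le\sqrt{nV}\big(\bar\zeta+b_{d+1}-f(\zeta)\big)+|E|+w^++O(1).$$

The first term on the right has mean $O(\sqrt n)$. By (7), it changes by $O(1)$ when one of the independent pairs $(X_i,Y_i)$ changes, so McDiarmid's inequality applies to it. The term $|E|+w^+$ exceeds $\sqrt n$ with probability at most $\exp(-n^{1/2-o(1)})$. Thus (4) holds on average over $\Theta$, and for some constant $c_1>0$,

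$$\mathbb E\exp\Big(c_1\min\big\{(nC-\imath)^+/\sqrt n,\ \log n\big\}^2\Big)=O(1).\tag{19}$$

*Fixing the hash:* By Markov's inequality, some value of $\Theta$ satisfies the conditional versions of (14), (18), and (19) simultaneously, with larger constants. Fix this value. Then (19) implies (4).

Let $P_{G|Y^n}$ be the conditional distribution of $-\bar Z$ given $Y^n$. Since $Z$ is independent of $\Theta$, the output $G$ is standard normal. Since $\hat G$ is now a function of $Y^n$, we have $\|G-\hat G\|_2=\|\bar Z+\hat G\|_2$. Hence (14) and (18) imply (3). ∎

## IV. Simulating Full Feedback with Short Bursts

**Theorem 2.** Fix a DMC and $\eta>0$. There are integers $K$ and $n^*$ such that the following holds for all $n\ge n^*$. Given any VLF code with $M$ messages, error probability $\epsilon$, and $\tau\le n$, there is a request code such that:

1. it has $M'\ge Me^{-\eta\sqrt n}$ messages and error probability at most $\epsilon+\eta$;
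2. its decoding time has the same distribution as $\tau$;
3. it sends at most $K$ bursts, of which the last names the decoding time and each of the others selects one of two codebooks.

If $V_{\min}=V_{\max}$ and $\tau\in\{0\}\cup[(1-\frac1{2K})n,\,n]$, the request code needs only one burst. That burst is sent at a fixed time and names the decoding time.

Under the last two conditions, any VLBF code with $L$ bursts can therefore be replaced by a code with one burst of $\lceil\log_2L\rceil$ bits. For fixed-length codes over any DMC, the decoding time need not be sent, so $K$ bits replace full feedback. In particular, the second-order gains of [7] can be approached with a number of feedback bits that does not grow with the blocklength.

*Proof.* The new receiver imitates the given code, matching that code's fluctuations to the ones it measures. Viewing a feedback code as a controlled diffusion, and switching between $V_{\min}$ and $V_{\max}$, are ideas from [7].

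Let $t=\lfloor n/K\rfloor+1$, and divide time into $K$ blocks of length $t$. Let $\kappa=\lfloor\tau/t\rfloor\le K-1$ be the number of completed blocks. After $\tau$, extend the given code to time $Kt$ with a constant input. We choose $K$ first and then let $n\to\infty$. All estimates are uniform over the given code.

*Embedding the given code:* Put

$$\Sigma_i=\sum_{l\le i}\big(\jmath(X_l,Y_l)-D_{X_l}\big).$$

Skorokhod's theorem [20, Sec. 37] represents a centered bounded variable $\xi$ as a Brownian motion at a stopping time with mean $\mathbb E\xi^2$ and second moment at most $4\mathbb E\xi^4$. Apply it successively to the increments of $\Sigma$, each time drawing $Y_i$ conditionally on $X_i$ and the increment.

This realizes the code together with a Brownian motion $B$ and stopping times $0=T_0\le T_1\le\cdots$ such that $\Sigma_i=B(T_i)$. Let $\mathcal G_s$ be generated by $B$ up to time $s$, together with $U$, $W$, and all auxiliary randomness. Then $Y^i$ is $\mathcal G_{T_i}$-measurable.

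Let $P_j$ and $Q_j$ be the empirical input and output distributions in block $j$. Define

$$\alpha_j=T_{jt}-T_{(j-1)t},\qquad\Lambda_j=\sum_xP_j(x)(C-D_x)+D(Q_j\|Q^*).$$

Chebyshev's inequality for martingales gives $\alpha_j/t=V(P_j)+o_P(1)$ and $Q_j=Q_{P_j}+o_P(1)$. By (1), $\Lambda_j=C-I(P_j)+o_P(1)$.

Let $\bar v=1+\max_xV_x$. The continuous function $C-I(P)$ vanishes only on $\Pi$. By compactness, there is $\lambda=\lambda(K)>0$ such that, with probability $1-o(1)$, every $j\in[K]$ satisfies

$$\alpha_j\le\bar vt,\qquad\text{and}\qquad\Lambda_j\le\lambda\ \Longrightarrow\ \frac{\alpha_j}t\in\Big[V_{\min}-\frac1K,\ V_{\max}+\frac1K\Big].\tag{20}$$

*A necessary condition for correct decoding:* For any distribution $\tilde Q$ on output sequences and any $\gamma>0$,

$$\mathbb P\Big[\hat W=W,\ \prod_{i\le\tau}P_{Y|X}(Y_i|X_i)\le Me^{-\gamma}\tilde Q(Y^\tau)\Big]\le e^{-\gamma}.$$

To see this, fix $U$ and sum over the stopped output strings. Each string is decoded to one message, and their $\tilde Q$-probabilities sum to at most 1.

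Apply this bound to the product of $Q^*$, and to every product obtained from it by replacing $Q^*$ in one block with a type of length $t$. There are polynomially many choices, so we can take $\gamma=O(\log n)$ in a union bound. Outside an event of probability $o(1)$, correct decoding implies

$$\log M\le C\tau+\Sigma_\tau-t\max_{j\le\kappa}\Lambda_j+O(\log n),\tag{21}$$

where an empty maximum is zero.

*Tracking with two variances:* Set $R_0=\max\{3\bar vt,T_t\}$. For $j\in[K-1]$, define

$$v_j=\begin{cases}V_{\max}&\text{if }R_{j-1}-T_{(j-1)t}<3\bar vt,\\V_{\min}&\text{otherwise,}\end{cases}$$

$$\Delta_j=B(R_{j-1}+tv_j)-B(R_{j-1}),\qquad R_j=\max\{R_{j-1}+tv_j,\ T_{(j+1)t}\}.$$

For $0\le j\le\kappa$, let $F_j$ be the instruction "stop at $\tau$" if $\tau<(j+1)t$, and "use $v_{j+1}$" otherwise.

Each $R_j$ is a stopping time, and $\Delta_j$ and $F_j$ are $\mathcal G_{R_j}$-measurable. The strong Markov property therefore gives

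$$\Delta_j\sim\mathcal N(0,tv_j)\quad\text{given }(F_0,\Delta_1,F_1,\dots,\Delta_{j-1},F_{j-1}),\tag{22}$$

whenever $F_{j-1}$ is not an instruction to stop. We claim that for $K$ large, and then $n$ large,

$$\mathbb P\Big[C\tau+\sum_{j\le\kappa}\Delta_j<\log M-\frac\eta2\sqrt n\Big]\le\epsilon+\frac\eta2.\tag{23}$$

Work on the event that (20) and (21) hold, which has probability at least $1-\epsilon-o(1)$. Suppose first that $\Lambda_j>\lambda$ for some $j\le\kappa$. Both $\Sigma_\tau$ and $\sum_{j\le\kappa}\Delta_j$ are $O_P(\sqrt n)$, whereas the penalty in (21) is linear in $n$. This case contributes $o(1)$ to (23).

Suppose instead that $\Lambda_j\le\lambda$ for all $j\le\kappa$. We show by induction on $j\le\kappa$ that

$$|R_j-T_{jt}-3\bar vt|\le\bar vt+jt/K,\qquad\text{and}\qquad R_j=R_{j-1}+tv_j\ \text{ if }j\ge1.\tag{24}$$

The case $j=0$ holds because $R_0=3\bar vt$ by (20). If $R_{j-1}-T_{(j-1)t}<3\bar vt$, then $tv_j-\alpha_j\in[-t/K,\bar vt]$. Otherwise, $tv_j-\alpha_j\in[-\bar vt,t/K]$. In both cases, $R_{j-1}+tv_j$ satisfies the bound claimed for $R_j$. It is therefore at least $T_{jt}+\bar vt\ge T_{(j+1)t}$, so it equals $R_j$. This proves (24).

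The increments now telescope:

$$\sum_{j\le\kappa}\Delta_j-\Sigma_\tau=B(R_\kappa)-B(T_\tau)-B(R_0).$$

Both $R_\kappa-T_\tau$ and $R_0$ lie in $[0,5\bar vt]$. The right side is therefore bounded in magnitude by twice the largest oscillation of $B$ over an interval of length $5\bar vt$ inside $[0,(K+4)\bar vt]$.

By the reflection principle and a union bound, this oscillation has mean $O(\sqrt{t\log K})$, with a constant depending only on the channel. For large $K$, twice the oscillation exceeds $\eta\sqrt n/4$ with probability at most $\eta/4$. Together with (21), this proves (23).

*The request code:* For each message, each block, and each $v\in\{V_{\min},V_{\max}\}$, draw an independent length-$t$ subcodeword from the distribution of Theorem 1 with dispersion $v$. For each message, also draw a length-$t$ tail, i.i.d. from some $P\in\Pi$. Draw $F_0$ from the common randomness.

On the instruction "use $v$", the transmitter sends the corresponding subcodeword for the next block $j$. The receiver obtains $G_j$ from that block's outputs and sets $\Delta_j=\sqrt{tv}\,G_j$. It then draws $F_j$ from its conditional distribution given $(F_0,\Delta_1,\dots,F_{j-1},\Delta_j)$ in the construction above, and feeds $F_j$ back.

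On the instruction "stop at $\tau$", the transmitter sends its tail until time $\tau$.

Averaged over the codebook, each $G_j$ is standard normal and independent of the past. By (22), the instructions and increments have exactly the same joint distribution as before. This proves statements 2 and 3, and shows that (23) holds for the new code.

*Error probability analysis:* Let $\imath$ be the sum of the information densities of the transmitted blocks and tail. By (3),

$$\Big\|\imath-C\tau-\sum_{j\le\kappa}\Delta_j\Big\|_2\le Kc\,\delta_t\sqrt t+\sqrt{tV_{\max}}.$$

For $K$ large, and then $n$ large, this difference exceeds $\eta\sqrt n/4$ in magnitude with probability at most $\eta/4$.

Take $M'=\lceil Me^{-\eta\sqrt n}\rceil$. Decode to a message whose information density is at least $\log M-\frac34\eta\sqrt n$. The codewords of the other messages are independent of the outputs and instructions. By (2), (23), and Markov's inequality, the error probability is at most

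$$\epsilon+\tfrac34\eta+e^{-\eta\sqrt n/4}\le\epsilon+\eta.$$

Finally, suppose that $V_{\min}=V_{\max}$ and that every nonzero $\tau$ is at least $(1-\frac1{2K})n$. For large $n$, such a $\tau$ is at least $(K-1)t$. Given $F_0$, all instructions before time $(K-1)t$ are then constant and can be omitted. ∎

The next statement gives the performance of one request explicitly. The request can be made early, while the rate is still above capacity.

**Corollary 1.** Suppose $V_{\min}=V_{\max}=V>0$, and fix $z_1<\dots<z_L$. Let $M\to\infty$, and put

$$n=\frac{\log M}C,\qquad n_\ell=\Big\lfloor n+z_\ell\frac{\sqrt{nV}}C\Big\rfloor.$$

Let the integer $n_0$ satisfy $n-n_0=o(n)$ and $(n-n_0)/\sqrt n\to\infty$. There are request codes with a single $L$-ary burst, sent at time $n_0$, such that

$$\mathbb P[\hat W=W,\ \tau\le n_\ell]\to\Phi(z_\ell)\qquad\text{for every }\ell\in[L].$$

No sequence of VLF codes has a larger limit superior for any $\ell$.

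*Proof.* Draw the first $n_0$ symbols of each codeword according to Theorem 1, and the rest i.i.d. from $P\in\Pi$. The information density at time $n_\ell$ is

$$\log M+\sqrt{nV}\big(z_\ell+G+o_P(1)\big).$$

The receiver requests the least $\ell$ with $z_\ell+G>0$, or $L$ if there is none. It decodes with threshold $\log M+\log n$. Since $G$ has a continuous distribution, (2) shows that the limit inferior is at least $\Phi(z_\ell)$.

For the converse, truncate a VLF code to a fixed-length feedback code of length $n_\ell$. Theorem 2 turns it into a code without feedback, because the only burst is constant. Without feedback, error probability $\epsilon\in(0,1)$ requires

$$\log M'\le n_\ell C+\sqrt{n_\ell V}\,\Phi^{-1}(\epsilon)+o(\sqrt n)$$

by [2], [3]. Letting $\eta\to0$ gives the bound $\Phi(z_\ell)$. This converse also follows from [7]. ∎

Refining the grid $\{z_\ell\}$ slowly gives vanishing error probability and the full Gaussian limit for $\tau$. The size of the single burst may grow arbitrarily slowly.

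## V. Zero Dispersion with Three Short Bursts

Under an average-length constraint, the first-order term $NC/(1-\epsilon)$ depends on $\epsilon$. The slack $\eta$ in Theorem 2 is too large for this setting. Two acknowledgments after the request remove it.

**Theorem 3.** Fix a DMC and $\epsilon\in(0,1)$. For all large $N$, there is a request code with $\mathbb E\tau\le N$, error probability at most $\epsilon$, and

$$\log M\ge\frac{NC}{1-\epsilon}-O\Big(\frac{\sqrt N}{(\log\log N)^{1/7}}\Big).$$

It sends at most three bursts. The first has $O(\log_{(3)}N)$ bits and sets the time of the second. The other two have one bit each. Feedback does not alter the transmitted symbols.

*Proof.* Fix $P\in\Pi$ and let $V=V(P)$. For a large integer $n$, we first construct a code with $M=\lfloor e^{nC}/n\rfloor$ and error probability at most $4/n$. If $V=0$, an i.i.d. random code of length $n$ does this by (2), so assume $V>0$.

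Put $z=(\log_{(2)}n)^{-1/7}$ and $n_0=n-\lceil\sqrt n\log n\rceil$. Draw the first $n_0$ symbols of each codeword according to Theorem 1, and the rest i.i.d. from $P$. Let $\imath_t$ be the information density of the transmitted codeword at time $t$.

At time $n_0$, the receiver clips $G$ to $[-1/z,1/z]$, rounds it to the nearest multiple of $z$, and sends the result $\tilde G$. This takes $O(\log_{(3)}n)$ bits. For a large constant $b$, define

$$t_1=\Big\lceil n+\frac{\sqrt{nV}}C(2z-\tilde G)\Big\rceil,\qquad t_2=n+\Big\lceil b\sqrt{n\log_{(2)}n}\Big\rceil,\qquad t_3=n+\Big\lceil b\sqrt{n\log n}\Big\rceil.$$

For large $n$, we have $n_0<t_1<t_2<t_3$. The receiver decodes at the first of these three times at which some message has information density at least $nC$, and stops at $t_3$ in any case. It reports its decisions at $t_1$ and $t_2$ with one bit each.

*Error probability analysis:* Apply (4) to the first $n_0$ symbols and Hoeffding's inequality to the rest. For $b$ large enough,

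$$\mathbb P[\imath_{t_2}<nC]\le\frac1{\log n},\qquad\mathbb P[\imath_{t_3}<nC]\le\frac1n.\tag{25}$$

The three times are independent of the codewords of the other messages. By (2), the error probability is at most $1/n+3Me^{-nC}\le4/n$.

*Average decoding time analysis:* The symbols after time $n_0$ are independent of $t_1$, and $t_1-n_0=O(\sqrt n\log n)$. Hence (3) gives

$$\imath_{t_1}=t_1C+\sqrt{nV}\,G+R,\qquad\|R\|_2=O(\delta_n\sqrt n).$$

If $|G|\le1/z$, then $t_1C+\sqrt{nV}G\ge nC+z\sqrt{nV}$. Chebyshev's inequality yields

$$\mathbb P[\imath_{t_1}<nC]\le\mathbb P[|G|>1/z]+O(\delta_n^2/z^2)=O(\delta_n^2/z^2).$$

By symmetry, $\mathbb E\tilde G=0$, so $\mathbb E t_1=n+O(z\sqrt n)$. Using (25),

$$\mathbb E\tau\le\mathbb E t_1+O\Big(\sqrt{n\log_{(2)}n}\ \frac{\delta_n^2}{z^2}\Big)+O\Big(\frac{\sqrt{n\log n}}{\log n}\Big)=n+O(z\sqrt n).$$

The last step holds because

$$\sqrt{\log_{(2)}n}\ \frac{\delta_n^2}{z^2}=\frac{\log_{(3)}n}{(\log_{(2)}n)^{3/14}}=o(z).$$

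Finally, as in [4], use this code with probability $(1-\epsilon)/(1-4/n)$, and otherwise stop at time 0. The choice is made by the common randomness. The error probability is at most $\epsilon$, and the average length is at most $(1-\epsilon)n+O(z\sqrt n)$. Taking the largest $n$ for which this bound is at most $N$ completes the proof. ∎

## VI. Specialization to the BSC

For the BSC with crossover probability $p\in(0,\frac12)$, the dispersion is unique and equals $V=p(1-p)\log^2\frac{1-p}p$. If $\mathsf w$ is the number of flipped symbols, then

$$\sum_i\jmath(X_i,Y_i)=nC-(\mathsf w-np)\log\frac{1-p}p.$$

When fixing $\Theta$ in Section III, we may also require the conditional version of (17). We then obtain an input distribution with

$$H(Y^n)\ge n\log2-o(\sqrt n),\qquad\big\|\mathsf w-np+\sqrt{np(1-p)}\,G\big\|_2=o(\sqrt n).$$

Under equiprobable inputs, the output has full entropy and is independent of $\mathsf w$. An entropy deficit of $o(\sqrt n)$ is thus enough for the output to reveal all but a vanishing fraction of the variance of $\mathsf w$.

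By (16), the statistic $\hat G$ is, up to a negligible term, an affine function of $\log P_{Y^n}(Y^n)$. The receiver reads the noise level from the total likelihood of the received word.

## VII. Conclusion

Over every DMC, the information density can be made visible to the receiver at a cost of $o(\sqrt n)$ nats. For codes of bounded length, short bursts then reproduce full feedback up to arbitrarily small losses in error probability and second-order rate. One request is enough when the dispersion is unique and the decoding times are close together.

The factor $\delta_n$ decays very slowly, and our construction is not computationally efficient. We claim no gain at practical blocklengths, so the results do not conflict with the numerical comparisons in [10].

Two questions remain open. The first is whether the error in (3) can be reduced to $n^{1/2-a}$ for some $a>0$ on the BSC. The second is whether one or two short bursts suffice for zero dispersion in the setting of Theorem 3.

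## References

[1] C. E. Shannon, "The zero error capacity of a noisy channel," *IRE Trans. Inf. Theory*, 1956.

[2] V. Strassen, "Asymptotische Abschätzungen in Shannons Informationstheorie," *Trans. Third Prague Conf. Inf. Theory*, 1962.

[3] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, 2010.

[4] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, 2011.

[5] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," *IEEE Trans. Inf. Theory*, 2025.

[6] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[7] A. B. Wagner, N. V. Shende, and Y. Altuğ, "A new method for employing feedback to improve coding performance," *IEEE Trans. Inf. Theory*, 2020.

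[8] K. Vakilinia, S. V. S. Ranganathan, D. Divsalar, and R. D. Wesel, "Optimizing transmission lengths for limited feedback with nonbinary LDPC examples," *IEEE Trans. Commun.*, 2016.

[9] R. C. Yavas, V. Kostina, and M. Effros, "Variable-length sparse feedback codes for point-to-point, multiple access, and random access channels," arXiv:2103.09373.

[10] J. Y. Chen, R. C. Yavas, and V. Kostina, "Variable-length codes with bursty feedback," arXiv:2306.13743, 2023.

[11] N. Strodthoff, B. Göktepe, T. Schierl, C. Hellge, and W. Samek, "Enhanced machine learning techniques for early HARQ feedback prediction in 5G," arXiv:1807.10495, 2018.

[12] B. Göktepe, C. Hellge, T. Rykova, T. Schierl, and S. Stanczak, "On the limits of HARQ prediction for short deterministic codes with error detection in memoryless channels," arXiv:2305.05359, 2023.

[13] M. C. Coşkun, A. Elkelesh, A. Mandal, and H. Esfahanizadeh, "Enhanced feedback mechanisms for resource-efficient incremental redundancy," arXiv:2607.14247, 2026.

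[14] G. Lechner and C. Pacher, "Estimating channel parameters from the syndrome of a linear code," arXiv:1310.6427, 2013.

[15] A. Chakrabarti and O. Regev, "An optimal lower bound on the communication complexity of gap-Hamming-distance," *SIAM J. Comput.*, 2012.

[16] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, 2014.

[17] B. Poole, S. Lahiri, M. Raghu, J. Sohl-Dickstein, and S. Ganguli, "Exponential expressivity in deep neural networks through transient chaos," *Proc. NIPS*, 2016.

[18] V. V. Petrov, *Sums of Independent Random Variables*. Springer, 1975.

[19] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[20] P. Billingsley, *Probability and Measure*, 3rd ed. Wiley, 1995.
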